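# Optimal number of interpolation points for preconditioning parameter-dependent diffusion equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many sampled inverses are needed to precondition a discrete diffusion operator with $d$ independent conductivities of contrast $R$, in space dimension at least two. As $d\to\infty$, the best worst-case condition number obtained from linear combinations of $m$ inverses has three plateaus. It equals $R$ for $m\ll d$, tends to $(R+1)^2/(4R)$ for $d<m\ll d\log^2d$, and tends to $1$ for $m\gg d\log^2 d$. No other $m$-dimensional linear space of preconditioners does better. We also obtain the exact order of the Kolmogorov widths of the set of inverses, and show that interpolation attains it. For conductivities that are constant on $d$ subdomains, the same law holds for general linear spaces, uniformly in the mesh size, and a nearly linear number of interpolation points suffices. With nonnegative weights, exponentially many points are needed to improve on $R$ by any fixed factor.

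## 1 Introduction

We consider families of linear systems

$$A(\xi)u(\xi)=b(\xi),\qquad \xi\in\Xi\subset\mathbb R^d,$$

where $A(\xi)$ discretizes a diffusion operator on a grid with $n$ nodes, and $\xi$ collects the values of the conductivity. If these values vary in an interval whose endpoints have ratio $R$, the inverse at a nominal parameter gives a condition number at most $R$. To do better, the preconditioner has to depend on $\xi$.

Chen, Gottlieb and Maday [8] interpolated the inverse matrix for this purpose. Zahm and Nouy [19] allowed arbitrary points $\xi_1,\dots,\xi_m$ and considered

$$P_m(\xi)=\sum_{i=1}^m\lambda_i(\xi)A(\xi_i)^{-1},$$

with weights that minimize a Frobenius residual, possibly under a positivity constraint. They compared a greedy choice of points with the Kolmogorov widths of $A^{-1}(\Xi)$. The method is developed further in [2]. Problems with many parameters are one of its motivations, but these works do not say how $m$ must grow with $d$.

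Existing results leave a wide gap. Truncating the Neumann series gives accuracy $\varepsilon$ with $\binom{d+k}{k}$ terms, where $k$ is of order $\log(1/\varepsilon)$. Bachmayr and Cohen [1] refine this bound for solution manifolds, with a substantial gain for a $2\times2$ checkerboard. Estimates based on holomorphy [10, 13] require the widths of the coefficient set to decay, and here these widths are constant for $m<d$. Hierarchical matrices [4] and sparse factorizations [16] represent each inverse with a nearly linear number of coefficients, but these formats are not linear spaces. Matrix probing [9] does use a fixed linear space, for operators with smooth symbols.

We answer the question for finite differences on a periodic grid with one parameter per edge. The optimal condition number $\bar\kappa_m$ satisfies, as $d\to\infty$,

$$\bar\kappa_m\longrightarrow\begin{cases}R& \text{if } m\ll d,\\[2pt] (R+1)^2/(4R)& \text{if } d<m\ll d\log^2d,\\[2pt] 1& \text{if } m\gg d\log^2d.\end{cases}$$

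The middle value is already attained by the first-order Taylor expansion of the inverse. Further points therefore bring no asymptotic improvement until their number reaches the order $d\log^2d$. We complement this law with (i) the exact order of the widths, (ii) mesh-independent results for the thermal block problem, where $d$ may be much smaller than $n$, and (iii) an exponential lower bound under the positivity constraint.

Section 2 states the results and proves the elliptic estimate on which they rest. Section 3 constructs the approximation spaces and the interpolation points. Section 4 proves the lower bounds.

## 2 Approximation of the inverse of a diffusion operator in a linear space

We fix a space dimension $D\ge2$ and a number $s\in(0,1)$. Conductivities lie in $[1-s,1+s]$, so that

$$R=\frac{1+s}{1-s},\qquad \frac{(R+1)^2}{4R}=\frac1{1-s^2}.$$

Positive constants $c,C$ depend only on $D$ and $s$, unless a further dependence is shown by a subscript. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm.

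### 2.1 Model problems

Let $N\ge4$ be a power of two, $\mathbb T=(\mathbb Z/N\mathbb Z)^D$ and $n=N^D$. Distances are periodic $\ell_\infty$ distances. The edge $(x,i)\in E=\mathbb T\times\{1,\dots,D\}$ joins $x$ to $x+\mathbf e_i$ and is regarded as located at $x$. Elements of $\mathbb R^E$ are called *fields*, and the gradient is $(Bu)(x,i)=u(x+\mathbf e_i)-u(x)$. On the space $X$ of functions with zero mean we define

$$A(\xi)=B^T\operatorname{diag}(\xi)B,\qquad R_X=B^TB.$$

A *cube* is always a dyadic cube of nodes. For a set of nodes $Q$, let $E_Q$ be the set of edges located in $Q$, and let $1_Q$ be the coordinate projection onto $\mathbb R^{E_Q}$. Two cubes of equal side are *neighbours* if their distance is at most one. The union of the neighbours of $Q$, including $Q$, is denoted by $Q^+$.

We use two parameter sets.

* In the *edge model*, $\Xi=[1-s,1+s]^E$ and $d=Dn$.
* In the *block model*, $\xi$ is moreover constant on $E_Q$ for each cube $Q$ of a given side $H$, with $2\le H\le N/4$. These cubes are the subdomains, and $d=(N/H)^D$.

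It is convenient to work with $\Pi(\xi)=BA(\xi)^{-1}B^T$. For $\xi=\mathbf 1$, this is the orthogonal projection $\Pi_0$ onto the gradients. With products of fields taken entrywise, we have

$$\|\Pi(\xi)\|\le\frac1{1-s},\qquad \Pi(\xi)(\xi Bu)=Bu,\qquad B^T(\xi\,\Pi(\xi)f)=B^Tf, \tag{2.1}$$

and $\Pi(\xi)j=0$ whenever $B^Tj=0$.

### 2.2 Optimal condition numbers and Kolmogorov widths

For a symmetric positive definite $P$, let $\kappa(PA(\xi))$ be the ratio of the extreme eigenvalues of $PA(\xi)$, which is the condition number in the energy norm. We set it to $\infty$ for other $P$. Then $\kappa(PA(\xi))\le\kappa$ if and only if some positive multiple $M$ of $BPB^T$ satisfies

$$\Pi(\xi)\preceq M\preceq\kappa\,\Pi(\xi). \tag{2.2}$$

The operator norm of $P$ from the dual energy space to the energy space is $\|R_X^{1/2}PR_X^{1/2}\|=\|BPB^T\|$. We define

$$\kappa_m=\inf_Y\sup_{\xi\in\Xi}\inf_{P\in Y}\kappa(PA(\xi)),\qquad d_m=\inf_Y\sup_{\xi\in\Xi}\inf_{P\in Y}\|BPB^T-\Pi(\xi)\|,$$

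where $Y$ ranges over the linear spaces of symmetric operators on $X$ of dimension at most $m$. Restricting $Y$ to the spans of $m$ *snapshots* $A(\xi_i)^{-1}$, $\xi_i\in\Xi$, defines $\bar\kappa_m\ge\kappa_m$ and $\bar d_m\ge d_m$. Restricting it to the cones of their nonnegative combinations defines $\kappa_m^+$.

The choice $P=R_X^{-1}$ shows that $\bar\kappa_m\le R$ for $m\geq1$. An error $\varepsilon$ in the above norm places the eigenvalues of $PA(\xi)$ in $[1-2\varepsilon,1+2\varepsilon]$. Together with (2.2), these facts give

$$c\,d_m\le\kappa_m-1\le C\,d_m,\qquad c\,\bar d_m\le\bar\kappa_m-1\le C\,\bar d_m. \tag{2.3}$$

**Theorem 2.1.** *Let $d'=n/2$ in the edge model and $d'=d$ in the block model. The following holds in both models, with limits taken as $d\to\infty$, uniformly in $H$.*

1. *If $1\le m\le d'-2$, then $\kappa_m=\bar\kappa_m=R$.*
2. *If $m\ge d+1$ and $m/(d\log^2d)\to0$, then $\kappa_m$ and $\bar\kappa_m$ tend to $(R+1)^2/(4R)$.*
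3. *If $m/(d\log^2d)\to\infty$, then $\kappa_m\to1$. In the edge model, also $\bar\kappa_m\to1$.*

*In the block model, $\bar\kappa_m\le1+\varepsilon$ as soon as $m\ge d(\log d)^{C_\varepsilon}$. In both models,*

$$\kappa_m^+\ge R\Big(1-C\sqrt{\log(2m)/d}\Big).$$

**Theorem 2.2.** *In the edge model, for $n\le m\le cn^2$, each of the quantities $d_m$, $\bar d_m$, $\kappa_m-1$ and $\bar\kappa_m-1$ is bounded above and below by positive constants times*

$$\min\Big\{1,\ \sqrt{\frac nm}\,\log\frac{n^2}{m}\Big\}.$$

In particular, for $Cn^{-1/2}\le\varepsilon\le c$, the least number of points that gives condition number $1+\varepsilon$ is of order $n\varepsilon^{-2}\log^2(n\varepsilon^2)$. The contrast affects only the constants.

### 2.3 Frobenius norm of the far field

We say that $u$ is *$\xi$-harmonic in $Q^+$* if $B^T(\xi Bu)$ vanishes at every node whose $2D$ incident edges all belong to $E_{Q^+}$. The next lemma is a variant of the iterated Caccioppoli argument of Bebendorf and Hackbusch [4].

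**Lemma 2.3.** *Let $\xi\in[1-s,1+s]^E$ and let $Q$ be a cube of side $\ell\le N/4$. Let $\mathcal H$ be the space of fields $1_{Q^+}Bu$, where $u$ is $\xi$-harmonic in $Q^+$. The restriction of $1_Q$ to $\mathcal H$ has Frobenius norm at most $C$. Consequently,*

$$\|1_Q\Pi(\xi)(I-1_{Q^+})\|_F\le C, \tag{2.4}$$

*and for every power of two $r$ with $2\le r\le N/2$,*

$$\sum_{\operatorname{dist}(e,f)>r}\Pi(\xi)_{ef}^2\le Cn\,r^{-D}. \tag{2.5}$$

**Proof:** If $\ell<4D$, the restriction has bounded rank and norm at most one. Otherwise, let $\rho=\lfloor\ell/(D+1)\rfloor$. For $0\le i\le D$, let $U_i\subset Q^+$ be the box of nodes within distance $(i+1)\rho$ of $Q$. Let $\mathcal H_i$ consist of the restrictions of the elements of $\mathcal H$ to the edges with both ends in $U_i$, and let $T_i:\mathcal H_i\to\mathcal H_{i-1}$ be the restriction map.

Fix $i\ge1$ and put $\chi=(1-\operatorname{dist}(\cdot,U_{i-1})/\rho)_+$. Expanding edge by edge gives

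$$\sum_e\xi_e\big(B(\chi u)\big)_e^2=\langle B^T(\xi Bu),\chi^2u\rangle+\sum_{e=\{x,y\}}\xi_e\,u(x)u(y)\,(B\chi)_e^2 .$$

The first term on the right vanishes when $u$ is $\xi$-harmonic in $Q^+$. Normalizing $u$ to have zero mean on $U_i$, we obtain

$$\|T_iBu\|^2\le C\ell^{-2}\sum_{x\in U_i}u(x)^2.$$

If $a\le3\ell$ is the side of $U_i$, the nonzero eigenvalues of its graph Laplacian are

$$4\sum_{j=1}^D\sin^2\frac{\pi k_j}{2a}\ge\frac{4\|k\|^2}{a^2},\qquad k\in\{0,\dots,a-1\}^D\setminus\{0\}.$$

By the min-max principle, the singular values of $T_i$ are dominated by the decreasing rearrangement of the numbers $C/\|k\|$. Thus $T_i$ has bounded Schatten norm of order $2D$. Hölder's inequality for Schatten norms gives $\|T_1\cdots T_D\|_F\le C$. This proves the first claim, since every edge of $E_Q$ has both ends in $U_0$.

If $f$ vanishes on $E_{Q^+}$, then $1_{Q^+}\Pi(\xi)f\in\mathcal H$ by (2.1), which gives (2.4). Summing the square of (2.4) over the cubes of side $r/2$ gives (2.5). ∎

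## 3 Construction of the interpolation spaces

This section proves the upper bounds. We approximate $\Pi(\xi)$ by matrices $M$ acting on fields, and return to operators on $X$ through the linear map

$$P=\tfrac12R_X^{-1}B^T(M+M^T)BR_X^{-1}. \tag{3.1}$$

Since $BPB^T=\frac12\Pi_0(M+M^T)\Pi_0$ and $\Pi_0\Pi(\xi)\Pi_0=\Pi(\xi)$, this step does not increase the error, in either the operator or the Frobenius norm.

### 3.1 Approximation using random rank-one matrices

We first record a standard sampling argument, related to the approximation of zonoids by zonotopes [5]. Throughout, the $\epsilon_i$ are independent uniform signs, independent of all other variables.

**Lemma 3.1.** *Let $X_1,\dots,X_T$ be independent integrable random matrices, and put*

$$\Psi(W)=\sum_i\mathbb E|\langle W,X_i\rangle_F|,\qquad \theta=\mathbb E\Big\|\sum_i\epsilon_iX_i\Big\|.$$

*There is a realization of $(X_i)$ whose span approximates, within $4\theta$ in operator norm, every $M$ such that $\langle W,M\rangle_F\le\Psi(W)$ for all $W$.*

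**Proof:** Symmetrization and the contraction principle [12, Theorem 4.12] give

$$\mathbb E\sup_{\|W\|_*\le1}\Big|\Psi(W)-\sum_i|\langle W,X_i\rangle_F|\Big|\le2\,\mathbb E\sup_{\|W\|_*\le1}\Big|\sum_i\epsilon_i|\langle W,X_i\rangle_F|\Big|\le4\theta.$$

Choose a realization for which the first supremum is at most $4\theta$. By duality, the distance from $M$ to the span is the maximum of $\langle W,M\rangle_F$ over all $W$ orthogonal to the span with $\|W\|_*\le1$. For such $W$ we have $\Psi(W)\le4\theta$. ∎

The $m$-width in operator norm of the Frobenius unit ball of $\mathbb R^{q\times q}$ is $O(\sqrt{q/m})$ [7], and random rank-one matrices are a known tool for the dual problem of low-rank recovery [6]. We need a version that treats all the blocks of a hierarchical partition together, so that the errors of the different levels add in squares.

**Proposition 3.2.** *Let $h\le N/4$ be a power of two and $J=\log_2(N/h)$. Attach $k$ indices to each cube of side $h$, for a total of $p=kn/h^D$. Let $\mathcal M$ be the set of $p\times p$ matrices whose blocks satisfy $\|M_{QQ'}\|_F\le1$ whenever $Q,Q'$ have the same side, at least $h$, and are not neighbours. For each integer $t\ge1$, there are at most $Cp(k+tJ)$ rank-one matrices whose span approximates every element of $\mathcal M$ within $C\sqrt{J/t}$ in operator norm.*

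**Proof:** There are $3^Dpk$ entries that link neighbouring cubes of side $h$. We reproduce them with elementary matrices. The remaining entries are partitioned into *far blocks* $(Q,Q')$, where $Q,Q'$ are not neighbours but their parents are. There are at most $J$ levels, and each cube is the first member of at most $6^D$ far blocks.

By Kashin's theorem [11, 17], there is an absolute $c>0$ such that, for every $q$, some orthogonal matrix $U$ satisfies $\|x\|_1+\|Ux\|_1\ge c\sqrt q\,\|x\|$ on $\mathbb R^q$. The rows of $\sqrt q\,I$ and $\sqrt q\,U$ are therefore vectors $v_1,\dots,v_{2q}$ with

$$\sum_av_av_a^T=2qI,\qquad \frac1{2q}\sum_a|\langle v_a,x\rangle|\ge \frac c2\|x\|.$$

In each far block, of size $q\times q$ say, we place the $2qt$ random matrices

$$\frac1{2qt}\,g_{a,i}v_a^T,\qquad 1\le a\le2q,\quad 1\le i\le t,$$

extended by zero. All the $g_{a,i}$ are independent standard Gaussian vectors. The total number of these matrices is at most $CptJ$. The contribution of one block to $\Psi(W)$ is

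$$\frac1{2q}\sum_a\mathbb E|g^TW_{QQ'}v_a|\ge \frac c2\,\mathbb E\|W_{QQ'}^Tg\|\ge c'\|W_{QQ'}\|_F.$$

Hence Lemma 3.1 applies to $c'$ times the far part of every $M\in\mathcal M$.

It remains to bound $\theta=\mathbb E\|G\|$, where $G$ is the signed sum of our matrices. Because $\sum_a v_av_a^T=2qI$, the entries of $G$ are independent centered Gaussians, with variance $1/(2qt)$ on a far block of size $q$. The theorem of Bandeira and van Handel [3, Theorem 3.1] states that

$$\mathbb E\|G\|\le C\big(\sigma+\sigma_*\sqrt{\log p}\big),$$

where $\sigma^2$ is the largest row or column sum of the variances and $\sigma_*^2$ is the largest variance. Here $\sigma^2\le CJ/t$, $\sigma_*^2\le1/(2kt)$ and $\log p=\log k+DJ\log2\le CkJ$. Thus $\theta\le C\sqrt{J/t}$. ∎

### 3.2 Selection of the points for the edge model

Spans of snapshots can in general approximate much less well than arbitrary spaces. In the edge model, the following lemma lets us realize the spaces of Proposition 3.2 with snapshots, at the cost of a constant factor in the dimension.

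**Lemma 3.3.** *In the edge model, for any $y,z\in X$, the operator $yz^T+zy^T$ is a linear combination of at most eight snapshots.*

**Proof:** Let $\delta_f$ be the unit field on the edge $f$, and $b_f=B^T\delta_f$. Fix an edge $e$ and put $v(\xi)=A(\xi)^{-1}b_e$. For $\xi$ in the interior of $\Xi$ and small $\tau>0$, the Sherman–Morrison formula gives

$$A(\xi)^{-1}-A(\xi+\tau\delta_e)^{-1}=\frac{\tau}{1+\tau b_e^Tv(\xi)}\,v(\xi)v(\xi)^T.$$

So $v(\xi)v(\xi)^T$ is a combination of two snapshots.

We claim that none of the rational functions $\xi\mapsto b_f^Tv(\xi)$ vanishes identically. This is clear for $f=e$. Otherwise, since the grid is 2-connected, there is a simple cycle $\Gamma$ containing $e$ and $f$. Take $\xi=1$ on $\Gamma$ and $\xi=\delta>0$ elsewhere. The current $\xi Bv(\xi)$ minimizes $\sum_{e'}\iota_{e'}^2/\xi_{e'}$ subject to $B^T\iota=b_e$. As $\delta\to0$, it converges to the minimizer among fields supported on $\Gamma$, whose value on $f$ is $\pm1/|\Gamma|$. This proves the claim.

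Choose an interior point $\xi^*\in\Xi$ at which all these functions are nonzero. At that point the derivatives

$$\partial v/\partial\xi_f=-(b_f^Tv)\,A(\xi^*)^{-1}b_f$$

span $X$. The image under $v$ of the interior of $\Xi$ therefore contains a neighbourhood of $v^*=v(\xi^*)$. Writing $w^{\otimes2}=ww^T$, we have

$$\tau^2(yz^T+zy^T)=(v^*+\tau y+\tau z)^{\otimes2}-(v^*+\tau y)^{\otimes2}-(v^*+\tau z)^{\otimes2}+(v^*)^{\otimes2}.$$

For small $\tau$, each of the four terms is a combination of two snapshots. ∎

**Proposition 3.4.** *In the edge model, $\bar d_m\le C\sqrt{n/m}\,\log(n^2/m)$ for $1\le m\le4^{-D}n^2$.*

**Proof:** By (2.4), Proposition 3.2 applies to a fixed multiple of $\Pi(\xi)$, with $k=Dh^D$ and $p=Dn$. By (3.1) and Lemma 3.3, we obtain the error $C\sqrt{J/t}$ with at most $C_0n(h^D+tJ)$ snapshots, where $C_0\ge1$.

Put $\mu=m/(2C_0n)$. If $\mu<1$, the claim follows from the trivial bound $\bar d_m\le C$. Otherwise, let $h$ be the largest power of two with $h^D\le\mu$. Then $h\le N/4$ and $J\le C\log(n^2/m)$, so it suffices to show that $\bar d_m\le CJ/\sqrt\mu$. This is again trivial if $\mu<J$. If $\mu\ge J$, take $t=\lfloor\mu/J\rfloor$. ∎

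**Remark 3.5.** The logarithm is absent in the Frobenius norm. Keep only the entries of $\Pi(\xi)$ at distance at most $r$. By (2.5) and Lemma 3.3, $Cnr^D$ snapshots then give

$$n^{-1/2}\|BPB^T-\Pi(\xi)\|_F\le Cr^{-D/2}.$$

For $n\ll m\ll n\log^2n$, the eigenvalues of $PA(\xi)$ can thus converge to one in mean square, uniformly in $\xi$, while the optimal condition number remains on the middle plateau.

### 3.3 Mesh-independent bounds for the block model

A subdomain may now contain arbitrarily many nodes. We first show that, at a given accuracy, only a bounded number of its degrees of freedom interact with distant subdomains.

**Proposition 3.6.** *In the block model, $d_m\le\varepsilon$ for $m\ge C_\varepsilon\,d\log^2d$.*

**Proof:** It suffices to obtain the error $C\varepsilon$. Since $\Pi(\xi)-\Pi(\xi')=\Pi(\xi)\operatorname{diag}(\xi'-\xi)\Pi(\xi')$, we may assume that $\xi$ takes its values in a fixed finite $\varepsilon$-net of $[1-s,1+s]$.

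For a subdomain $Q$, the restriction of $\xi$ to $E_{Q^+}$ then takes at most $C_\varepsilon$ values. For each of them, the map of Lemma 2.3 has at most $C\varepsilon^{-2}$ singular values larger than $\varepsilon$. Let $V_Q\subset\mathbb R^{E_Q}$ be the span of all the corresponding left singular vectors, so that $\dim V_Q\le k=C_\varepsilon$. Let $\mathcal E$ be the orthogonal projection onto $\bigoplus_QV_Q$. It does not depend on $\xi$.

Let $\xi^Q$ equal $\xi$ on $E_{Q^+}$ and $1$ elsewhere. The matrices

$$\Lambda(\xi)=\sum_Q1_Q\Pi(\xi^Q)1_{Q^+}$$

lie in a fixed space of dimension at most $C_\varepsilon d$. For any field $f$, (2.1) shows that $g_Q=\Pi(\xi)f-\Pi(\xi^Q)1_{Q^+}f$ is the gradient of a function that is $\xi$-harmonic in $Q^+$. Since the sets $Q^+$ have bounded overlap,

$$\|(I-\mathcal E)(\Pi(\xi)-\Lambda(\xi))f\|^2=\sum_Q\|(I-\mathcal E)1_Qg_Q\|^2\le\varepsilon^2\sum_Q\|1_{Q^+}g_Q\|^2\le C\varepsilon^2\|f\|^2.$$

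As $\Pi(\xi)$ is symmetric, it lies within $C\varepsilon$ of

$$\mathcal E\Pi(\xi)\mathcal E+(I-\mathcal E)\Lambda(\xi)+\mathcal E\Lambda(\xi)^T(I-\mathcal E).$$

The last two terms lie in a fixed space of dimension at most $C_\varepsilon d$. Write the first term in orthonormal bases of the $V_Q$, padding with zeros to have $k$ indices per subdomain. By (2.4), we can apply Proposition 3.2 to it with $h=H$ and $t=\lceil J/\varepsilon^2\rceil$. Since $J=D^{-1}\log_2d$, this adds at most $C_\varepsilon d\log^2d$ dimensions. We conclude with (3.1). ∎

Lemma 3.3 is not available in the block model. To obtain snapshots, we sample Taylor coefficients instead.

**Proposition 3.7.** *In the block model, $\bar d_m\le\varepsilon$ for $m\ge d(\log d)^{C_\varepsilon}$.*

**Proof:** We may assume $\varepsilon\le1/2$. For subdomains $Q,Q'$, put $a_{QQ'}=1$ if they are neighbours, and $a_{QQ'}=\|1_Q\Pi_01_{Q'}\|_F$ otherwise. By (2.5) and the translation invariance of $\Pi_0$,

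$$\sum_{Q':\,\operatorname{dist}(Q,Q')>r}a_{QQ'}^2\le C(H/r)^D,\qquad r=H,2H,\dots,N/2.$$

At most $C(r/H)^D$ subdomains are within distance $2r$ of $Q$. The Cauchy–Schwarz inequality on each dyadic shell gives

$$\eta:=\max_Q\sum_{Q'}a_{QQ'}\le C\log d.$$

For a word $\gamma=(Q_1,\dots,Q_k)$, define

$$F_\gamma=\Pi_01_{Q_1}\Pi_0\cdots1_{Q_k}\Pi_0,\qquad a_\gamma=\prod_{i<k}a_{Q_iQ_{i+1}}.$$

We discard the words with $a_\gamma=0$, for which $F_\gamma=0$. For a multiset $\alpha$ of $k$ subdomains, let $F_\alpha$ and $a_\alpha$ be the sums of $F_\gamma$ and $a_\gamma$ over its distinct orderings. The matrix $F_\alpha$ is symmetric. Writing $\xi=1+sz$, we have

$$\Pi(\xi)=\Pi_0+\sum_{k\ge1}(-s)^k\sum_{|\alpha|=k}z^\alpha F_\alpha.$$

The inner sum equals $(\Pi_0\operatorname{diag}(z)\Pi_0)^k$ and has norm at most one. To obtain a total error $C\varepsilon$, it is enough to approximate it within $\varepsilon$ for each $k\le C\log(1/\varepsilon)$.

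Fix $k$. We retain every $F_\alpha$ for which, in some ordering, all consecutive subdomains are neighbours. There are at most $3^{D(k-1)}d$ of these. Let $\mathcal A$ be the set of the other multisets, which we may assume nonempty. For $\alpha\in\mathcal A$, every ordering contains a step between non-neighbours, so $\|F_\alpha\|_F\le a_\alpha$. Also $\Sigma:=\sum_{\mathcal A}a_\alpha\le d\eta^{k-1}$.

Draw $\alpha_1,\dots,\alpha_T$ independently from $\mathcal A$ with probabilities $a_\alpha/\Sigma$, and set $X_i=\Sigma F_{\alpha_i}/(Ta_{\alpha_i})$. Then $\Psi(W)=\sum_{\mathcal A}|\langle W,F_\alpha\rangle_F|$. Hence Lemma 3.1 applies to $\sum_{\mathcal A}z^\alpha F_\alpha$ simultaneously for all $z\in[-1,1]^d$.

We have $F_\gamma F_\gamma^T\preceq a_\gamma^2\,\Pi_01_{Q_1}\Pi_0$. By the Cauchy–Schwarz inequality,

$$\sum_i\mathbb EX_i^2=\frac\Sigma T\sum_{\alpha\in\mathcal A}\frac{F_\alpha^2}{a_\alpha}\preceq\frac\Sigma T\sum_\gamma\frac{F_\gamma F_\gamma^T}{a_\gamma}\preceq vI,\qquad v=\frac{d\eta^{2k-2}}T.$$

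The trace of the left-hand side is at most $\Sigma^2/T\le dv$, and $\|X_i\|\le\beta=d\eta^{k-1}/T$. Under these three bounds, the matrix Bernstein inequality with intrinsic dimension [18, Corollary 7.3.2] gives

$$\mathbb E\Big\|\sum_i\epsilon_iX_i\Big\|\le C\big(\sqrt{v\log d}+\beta\log d\big).$$

(It is applied with the variance bound $\sum_i\mathbb EX_i^2+v\,ww^T$, where $w$ is a unit vector. This matrix has norm in $[v,2v]$ and trace at most $(d+1)v$.) Thus $T=\lceil C\varepsilon^{-2}\eta^{2k-2}d\log d\rceil$ suffices.

Finally, each selected $F_\alpha$ is a multiple of a derivative of order $k$ of $\Pi$ at $\xi=\mathbf 1$. It is therefore a limit of finite differences involving at most $2^k$ points of $\Xi$. Our approximants are uniformly bounded, so they have bounded coordinates in a basis extracted from the selected matrices. Replacing derivatives by sufficiently fine differences then changes the error arbitrarily little. Summing over $k$ gives the stated number of points, since $d\ge16$ allows constants to be absorbed in the exponent. ∎

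## 4 Lower bounds for linear spaces of preconditioners

We use two kinds of test fields. Fields concentrated near one node give the first plateau, and oscillating fields at all scales give the second.

### 4.1 Small spaces and the positivity constraint

**Proposition 4.1.** *In both models, $\kappa_m\ge R$ for $m\le d'-2$, and $\kappa_m^+\ge R(1-C\sqrt{\log(2m)/d})$ for all $m\ge1$.*

**Proof:** In the edge model, let $\mathcal N$ be the set of nodes with even coordinate sum. In the block model, let it consist of the node with offset $(1,\dots,1)$ in each subdomain. Then $|\mathcal N|=d'$ is even. For any signs $(\sigma_x)_{x\in\mathcal N}$, there is a $\xi\in\Xi$ equal to $1+s\sigma_x$ on all edges incident to $x$.

Let $g_x$ be the normalized gradient of the indicator of $x$, and put $y_x(P)=\langle g_x,BPB^Tg_x\rangle$. By (2.1), $\Pi(\xi)g_x=g_x/(1+s\sigma_x)$. So (2.2) implies

$$\kappa(PA(\xi))\ge R\,\bar y_+/\bar y_-, \tag{4.1}$$

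where $\bar y_\pm$ is any weighted average of $y_x(P)$ over $\{x:\sigma_x=\pm1\}$.

If $\dim Y\le d'-2$, some nonzero $\mu\in\mathbb R^{\mathcal N}$ is orthogonal to the constants and to all $y(P)$, $P\in Y$. Take $\sigma_x=1$ exactly when $\mu_x>0$, and average with the weights $|\mu_x|$. Then $\bar y_+=\bar y_-$ for all $P\in Y$, which proves the first claim.

For the second, pair the nodes of $\mathcal N$, give independent random opposite signs to each pair, and use uniform averages. For a snapshot, all $y_x$ lie in $[(1+s)^{-1},(1-s)^{-1}]$. Hoeffding's inequality and a union bound give signs such that

$$\bar y_+\ge\big(1-C\sqrt{\log(2m)/d}\big)\,\bar y_-$$

for all $m$ snapshots. This inequality is preserved by nonnegative combinations, and (4.1) concludes the proof. ∎

### 4.2 Laminated coefficients

A laminate with equal layers of conductivities $1\pm s$ has effective conductivity $1$ along the layers and $1-s^2$ across them [14]. Its inverse operator therefore responds differently to fields modulated in these two directions. We shall exchange the two materials at random in each small cell, and show that a space of low dimension cannot reproduce this difference at all scales.

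Fix a power of two $L\ge2$. We identify a function $\phi$ on $\mathbb T$ with the field equal to $\phi(x)$ on the edge $(x,1)$ and zero on the edges in other directions. For a cube $Q$ of side $\ell=Lh\le N/2$, define the striped functions

$$w_Q^i(x)=(-1)^{\lfloor x_i/h\rfloor}\ \text{ on } Q,\qquad w_Q^i(x)=0\ \text{ elsewhere},\qquad i=1,2.$$

**Lemma 4.2.** *There are a gradient $g_Q$ and a field $j_Q$ with $B^Tj_Q=0$, both supported in $E_Q$, such that*

$$\|w_Q^1-g_Q\|^2+\|w_Q^2-j_Q\|^2\le C|Q|/L.$$

**Proof:** We may take $Q=\{0,\dots,\ell-1\}^D$. For $0\le t\le\ell$, put

$$\Theta(t)=\sum_{0\le k<t}(-1)^{\lfloor k/h\rfloor},\qquad \chi(t)=\min\{1,\ t/h,\ (\ell-t)/h\}.$$

Both vanish at $0$ and $\ell$, and we extend them by zero. Note that $0\le\Theta\le h$. Let

$$u(x)=\Theta(x_1)\prod_{i\ge2}\chi(x_i),\qquad \psi(x)=\chi(x_1+1)\,\Theta(x_2+1)\prod_{i\ge3}\chi(x_i).$$

Set $g_Q=Bu$, and define

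$$j_Q(x,1)=\psi(x)-\psi(x-\mathbf e_2),\qquad j_Q(x,2)=\psi(x-\mathbf e_1)-\psi(x),$$

with all other components zero. Then $B^Tj_Q=0$. The two differences in the statement are supported in $E_Q$ and bounded entrywise by one. They vanish on the edges located in $\{h,\dots,\ell-h-1\}^D$, which leaves at most $C|Q|/L$ edges. ∎

In what follows, we set $H=1$ in the edge model. The cubes $\omega$ of side $LH$ are called *cells*, and their number is $\nu=n/(LH)^D$. Given signs $\sigma=(\sigma_\omega)$, let

$$z=\sum_\omega\sigma_\omega w_\omega^1,\qquad \xi_\sigma(x,i)=1+sz(x).$$

Then $z=\pm1$, and $\xi_\sigma\in\Xi$ in both models.

Let $r\ge LH$ be a power of two such that $J:=\log_2(N/(L^2r))\ge1$. Let $\mathcal F$ be the family of all cubes with sides $L^2r,\,2L^2r,\dots,N/2$, so that $\sum_{Q\in\mathcal F}|Q|=Jn$. Put

$$\Omega=\{x:\ (x_i\bmod Lr)\ge r\ \text{ for all } i\}.$$

This set is a union of cells, and it omits at most a fraction $D/L$ of each $Q\in\mathcal F$. For symmetric $M$ and $i=1,2$, define

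$$p_Q^i=1_\Omega\,z\,w_Q^i,\qquad \Phi_\sigma^i(M)=\frac1{Jn}\sum_{Q\in\mathcal F}\langle p_Q^i,Mp_Q^i\rangle,\qquad \Phi_\sigma=\Phi_\sigma^1-\Phi_\sigma^2.$$

Each $\Phi^i_\sigma$ is monotone for the order $\preceq$ and satisfies $|\Phi_\sigma^i(M)|\le\|M\|$.

**Lemma 4.3.** *For every $\sigma$,*

$$\Big|\Phi_\sigma^1(\Pi(\xi_\sigma))-\frac1{1-s^2}\Big|+\big|\Phi_\sigma^2(\Pi(\xi_\sigma))-1\big|\le CL^{-1/2}.$$

**Proof:** Fix $Q\in\mathcal F$. Write $\Pi=\Pi(\xi_\sigma)$, and write $f\approx f'$ when $\|f-f'\|^2\le C|Q|/L$. Let $\phi$ be $w_Q^1$ or $w_Q^2$. It is constant on cells, so $\langle z\phi,\phi\rangle=0$. Applying Lemma 4.2 in each cell shows that $z\phi\approx g$ for some gradient $g$.

If $\phi=w_Q^1$, then also $\phi\approx g_Q$. Since $z^2=1$, we have $(1-s^2)z\phi=\xi_\sigma(z-s)\phi$. By (2.1),

$$\Pi(z\phi)\approx\frac{(z-s)\phi}{1-s^2}.$$

If $\phi=w_Q^2$, then $\phi\approx j_Q$, and so $\Pi\phi\approx0$. Since $z\phi=\xi_\sigma z\phi-s\phi$, we get

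$$\Pi(z\phi)\approx z\phi.$$

Up to an error $CL^{-1/2}|Q|$, the number $\langle z\phi,\Pi(z\phi)\rangle$ therefore equals $|Q|/(1-s^2)$ in the first case and $|Q|$ in the second. Finally $p_Q^i\approx zw_Q^i$, and we sum over $Q$. ∎

The next lemma uses the classical averaging method for lower bounds on widths [15]. Its main point is that the kernel of $\Phi_\sigma$ is a sum over $J$ scales, of which only boundedly many contribute to any one entry.

**Lemma 4.4.** *There is a seminorm $[\,\cdot\,]$ on symmetric matrices, independent of $\sigma$, such that*

$$[M]\le\|M\|,\qquad [M]^2\le\frac1\nu\sum_{\operatorname{dist}(e,f)>r}M_{ef}^2, \tag{4.2}$$

*and with the following property. For every space $Y$ of symmetric operators with $\dim Y\le m$, there are signs $\sigma$ such that*

$$|\Phi_\sigma(M)|\le\frac{C_L}J\sqrt{\frac md}\;[M]\qquad\text{for all } M=BPB^T,\ P\in Y. \tag{4.3}$$

**Proof:** Consider the kernel

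$$S(x,y)=1_\Omega(x)1_\Omega(y)\sum_{Q\in\mathcal F}\big(w_Q^1(x)w_Q^1(y)-w_Q^2(x)w_Q^2(y)\big).$$

A cube $Q$ of side $\ell$ contributes only if it contains both $x$ and $y$. It contributes nothing if they lie in a common cube of side $\ell/L$, because both products then equal one. So, if $\ell_*$ is the side of the smallest cube containing $x$ and $y$, only the sides $\ell_*\le\ell<L\ell_*$ can contribute. It follows that

$$|S(x,y)|\le2\log_2L.$$

For the same reason, $S(x,y)=0$ if $x$ and $y$ lie in a common cube of side $Lr$. By the definition of $\Omega$, we conclude that $S(x,y)\ne0$ implies $\operatorname{dist}(x,y)>r$.

The kernel has a constant value $S_{\omega\omega'}$ on each pair of cells, and $S_{\omega\omega}=0$. With $M_{\omega\omega'}=\langle w_\omega^1,Mw_{\omega'}^1\rangle/|\omega|$, we have

$$\Phi_\sigma(M)=\frac1{J\nu}\sum_{\omega\ne\omega'}\sigma_\omega\sigma_{\omega'}S_{\omega\omega'}M_{\omega\omega'}.$$

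Define

$$[M]^2=\frac1\nu\sum_{S_{\omega\omega'}\ne0}M_{\omega\omega'}^2.$$

The $\nu$ fields $w_\omega^1/\sqrt{|\omega|}$ are orthonormal and supported in their cells, which gives (4.2). For independent uniform signs,

$$\mathbb E\,\Phi_\sigma(M)^2=\frac2{J^2\nu^2}\sum_{\omega\ne\omega'}S_{\omega\omega'}^2M_{\omega\omega'}^2\le\frac{8(\log_2L)^2}{J^2\nu}[M]^2.$$

Every $\Phi_\sigma$ vanishes on the kernel of $[\,\cdot\,]$. Choose an orthonormal basis $(M_i)$ of $BYB^T$ modulo this kernel. For some $\sigma$, we have $\sum_i\Phi_\sigma(M_i)^2\le8m(\log_2L)^2/(J^2\nu)$. The Cauchy–Schwarz inequality and $\nu\ge d/(DL^D)$ give (4.3). ∎

### 4.3 Proofs of the main results

**Proof of Theorem 2.1:** Statement 1 and the bound on $\kappa_m^+$ follow from Proposition 4.1 and $\bar\kappa_m\le R$. Statement 3 and the bound on $\bar\kappa_m$ in the block model follow from Propositions 3.4, 3.6 and 3.7, together with (2.3) and monotonicity in $m$. It remains to prove statement 2.

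The operator $Z=R_X^{-1}A(\xi)-I$ has its eigenvalues in $[-s,s]$. The first-order Taylor polynomial of $A(\xi)^{-1}$ at $\xi=\mathbf 1$ is $P=(I-Z)R_X^{-1}$. It is symmetric positive definite, and $PA(\xi)=I-Z^2$. Replacing the $d$ partial derivatives by difference quotients approximates $P$ arbitrarily well, uniformly in $\xi$, with $d+1$ snapshots. Hence

$$\bar\kappa_{d+1}\le\frac1{1-s^2}.$$

Conversely, let $\kappa_m<\kappa\le R+1$, and choose a space $Y$ of dimension at most $m$ that achieves the condition number $\kappa$ for every $\xi$. Take $r=LH$, so that $J=D^{-1}\log_2d-O(\log L)$, and let $\sigma$ be given by Lemma 4.4. Some $M\in BYB^T$ satisfies (2.2) at $\xi_\sigma$, and in particular $[M]\le\|M\|\le C$. By Lemma 4.3, monotonicity and (4.3),

$$\frac1{1-s^2}-\kappa-\frac C{\sqrt L}\le\Phi_\sigma^1(\Pi(\xi_\sigma))-\kappa\,\Phi_\sigma^2(\Pi(\xi_\sigma))\le\Phi_\sigma(M)\le\frac{C_L}J\sqrt{\frac md}.$$

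For $d$ large enough in terms of $L$, we therefore have

$$\kappa_m\ge\frac1{1-s^2}-\frac C{\sqrt L}-C_L\sqrt{\frac m{d\log^2d}}.$$

We let $d\to\infty$ and then $L\to\infty$. ∎

**Proof of Theorem 2.2:** By (2.3), Proposition 3.4 and the trivial bound $\bar d_m\le C$, we only need the lower bound on $d_m$. Put $\gamma=s^2/(2(1-s^2))$. By Lemma 4.3, we can fix $L$, depending only on $D$ and $s$, such that $\Phi_\sigma(\Pi(\xi_\sigma))\ge\gamma$ for all $\sigma$ and all admissible $r$.

Suppose that a space $Y$ of dimension at most $m$ gives the error $\varepsilon$ for every $\xi$. Take $\sigma$ from Lemma 4.4, and $M\in BYB^T$ with $\|M-\Pi(\xi_\sigma)\|\le\varepsilon$. By (4.2) and (2.5),

$$[M]\le\varepsilon+[\Pi(\xi_\sigma)]\le\varepsilon+Cr^{-D/2}.$$

Thus (4.3) yields

$$\gamma-2\varepsilon\le\Phi_\sigma(M)\le\frac{C_1}J\sqrt{\frac mn}\,\big(\varepsilon+r^{-D/2}\big). \tag{4.4}$$

Let $r\ge L$ be the smallest power of two with $C_1\sqrt{m/n}\;r^{-D/2}\le\gamma/2$. Since $m\ge n$, we have $r^D\le Cm/n$, and so $J\ge D^{-1}\log_2(n^2/m)-C$. If $m/n^2$ is below a small enough constant, then $J\ge\max\{1,c\log(n^2/m)\}$. In particular $r$ is admissible, and (4.4) gives

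$$\frac\gamma2\le\varepsilon\Big(2+\frac{C_1}J\sqrt{\frac mn}\Big).$$

It follows that $\varepsilon\ge c\min\{1,\sqrt{n/m}\,\log(n^2/m)\}$. ∎

**Remark 4.5.** The lower bounds apply to every symmetric positive definite preconditioner that depends linearly on $m$ adjustable numbers, however these are computed from $\xi$. Examples are additive multilevel preconditioners with arbitrary scalings of a fixed family of $O(n\log n)$ vectors, and sparse approximate inverses with $O(n\log n)$ prescribed entries in a fixed basis. In the edge model, all of them have a worst-case condition number of at least $(R+1)^2/(4R)-o(1)$.

## 5 Conclusion

For a diffusion operator with $d$ conductivities, $d+1$ interpolation points reduce the condition number from $R$ to $(R+1)^2/(4R)$. Any further fixed improvement requires a linear space whose dimension is at least of order $d\log^2d$, and this order suffices for every fixed accuracy. In the edge model, interpolation is optimal in order among all linear methods, jointly in the size of the problem and in the accuracy. Negative weights are essential, since the positivity constraint makes the required number of points exponential in $d$.

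For interpolation in the block model, we have only located the number of points between $d\log^2d$ and $d(\log d)^{C_\varepsilon}$, and the exact power of the logarithm remains open. The results concern the existence of good points on periodic grids at a fixed contrast. Optimal weights can be found by semidefinite programming through (2.2), but we have bounded neither their size nor the cost of computing them. It is also open whether a greedy selection such as that of [19] attains these bounds.

## References

[1] M. Bachmayr and A. Cohen. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. *Math. Comp.* 86, 2017.

[2] O. Balabanov, A. Nouy and A. Pasco. Random sketching of operators with application to learning preconditioners. arXiv:2104.12177.

[3] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.

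[4] M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.* 95, 2003.

[5] J. Bourgain, J. Lindenstrauss and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.* 162, 1989.

[6] T. T. Cai and A. Zhang. ROP: matrix recovery via rank-one projections. *Ann. Statist.* 43, 2015.

[7] B. Carl and A. Defant. Asymptotic estimates for approximation quantities of tensor product identities. *J. Approx. Theory* 88, 1997.

[8] Y. Chen, S. Gottlieb and Y. Maday. Parametric analytical preconditioning and its applications to the reduced collocation methods. *C. R. Math.* 352, 2014.

[9] J. Chiu and L. Demanet. Matrix probing and its conditioning. *SIAM J. Numer. Anal.* 50, 2012.

[10] A. Cohen and R. DeVore. Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.* 36, 2016.

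[11] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] Y. Li and G. Zhang. Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581, 2026.

[14] G. W. Milton. *The Theory of Composites*. Cambridge University Press, 2002.

[15] A. Pinkus. *$n$-Widths in Approximation Theory*. Springer, 1985.

[16] F. Schäfer and H. Owhadi. Sparse recovery of elliptic solvers from matrix-vector products. arXiv:2110.05351.

[17] S. J. Szarek. On Kashin's almost Euclidean orthogonal decomposition of $\ell^1_n$. *Bull. Acad. Polon. Sci.* 26, 1978.

[18] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

[19] O. Zahm and A. Nouy. Interpolation of inverse operators for preconditioning parameter-dependent equations. *SIAM J. Sci. Comput.* 38, 2016. arXiv:1504.07903.
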